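# Consistent Answers to Natural-Join Queries under One Join Dependency per Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staworko and Chomicki showed that consistent answers to ground quantifier-free queries can be computed in polynomial time when every relation has one *join dependency*. We ask what happens when such relations are joined. Repairs minimize the symmetric difference, every relation has one join dependency, and there are no other constraints. The queries are Boolean *natural-join queries*: self-join-free conjunctive queries without constants and without a repeated variable inside an atom.

We prove that, in data complexity, consistent query answering is then either in PTIME or coNP-complete, and we give a criterion that can be tested in polynomial time. For acyclic join dependencies, which include multivalued dependencies, every tractable case is first-order definable. For cyclic ones this fails: one relation joined with one unary relation can be PTIME-complete, and it can also be coNP-complete.

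## 1 Introduction

A denormalized table stores the join of several smaller tables. This is expressed by a join dependency (JD), and an update that is only partly carried out leaves the JD violated. The framework of Arenas, Bertossi and Chomicki [1] gives a meaning to queries over such data. A *repair* is a consistent instance whose symmetric difference with the given one is minimal, and a Boolean query is *certain* if it holds in all repairs.

Staworko and Chomicki [13] studied this framework for JDs, as part of their work on universal constraints. Their algorithm handles ground quantifier-free queries, and they list conjunctive queries under subclasses of universal constraints as future work. We ask: *which joins of denormalized tables have tractable consistent answers?*

**Example 1.** Let $Course(Subject,Teacher,Book)$ have the JD $\Join[\{Subject,Teacher\},\{Subject,Book\}]$, and consider this instance.

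| Subject | Teacher | Book |
|---|---|---|
| logic | Ann | $b_1$ |
| logic | Bob | $b_2$ |

There are three repairs. Two keep one row each, and the third inserts the two missing combinations. Add the relations $Visitor(Teacher)$, $Costly(Book)$ and $Wrote(Teacher,Book)$, and ask whether the following joins are nonempty:

$$Q_1=Course\Join Visitor\Join Costly,\qquad Q_2=Course\Join Wrote .$$

If Ann wrote $b_1$ and Bob wrote $b_2$, then $Q_2$ is certain, although no tuple of $Course$ lies in all repairs. We shall see that certainty is first-order definable for $Q_1$ and coNP-complete for $Q_2$.

The closest known results are the following.

- With one JD per relation, ground quantifier-free queries are in PTIME [13].
- With full tuple-generating dependencies, conjunctive queries are in coNP, and some are coNP-complete [3].
- With primary keys, every self-join-free conjunctive query is first-order definable, L-complete or coNP-complete [11, 12].

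We know of no classification of queries with quantifiers under JDs. In Section 3 we define *orderly* schemas by two conditions on the hypergraphs of the JDs. Our result is the following.

**Main Theorem.** *Fix a schema with one JD per relation and no other constraints, and let $Q$ state that the natural join of all its relations is nonempty.*

1. *If the schema is orderly, certainty of $Q$ is in PTIME. If in addition all JDs are acyclic, it is first-order definable.*
2. *Otherwise certainty of $Q$ is coNP-complete.*

*Orderliness can be tested in time polynomial in the size of the schema. For some orderly schema, certainty of $Q$ is PTIME-complete.*

The shape of a JD, which does not affect tractability for ground queries, is decisive here. Its cyclic parts, which we call *pockets*, are harmless if those reached by the query are nested, and cause hardness if they are not.

Section 2 fixes the notation and Section 3 presents the criterion. Section 4 gives the algorithms and Section 5 the lower bounds. Sections 6 and 7 discuss related work and open problems. Three longer constructions are in the appendix.

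## 2 Preliminaries

### 2.1 Join dependencies

A *schema* is a finite set of relation names. Each name $R$ has a finite set $U_R$ of attributes with infinite domains, and one JD $\Join[Y_1,\dots,Y_k]$. The sets $Y_i$ cover $U_R$ and are pairwise incomparable. We call them *facets*, and we call their subsets *faces*. If $k=1$, the JD imposes nothing and $R$ is *trivial*.

The *core* of $R$, written $core(R)$, is the intersection of its facets. An attribute is outside the core exactly when it belongs to a minimal non-face. The graph $G_R$ on $U_R$ joins two distinct attributes if they share a facet. A JD is *acyclic* if its facets can be arranged in a tree in which the facets containing any given attribute form a subtree [2]. Every multivalued dependency is an acyclic JD.

For a set $S$ of tuples over $U_R$, let

$$cl(S)=\pi_{Y_1}(S)\Join\dots\Join\pi_{Y_k}(S).$$

We have $\pi_X(cl(S))=\pi_X(S)$ for every face $X$. Hence $cl(S)$ is the least consistent superset of $S$. We write $t[X]$ for a projection of a tuple and $S+t$ for $S\cup\{t\}$.

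One JD per relation is an assumption of this paper. Proposition 9 of [13] (arXiv version) replaces several JDs by their pairwise intersections, but this does not preserve equivalence. The relation $\{(0,0,0),(1,1,1)\}$ satisfies $\Join[AB,AC]$ and $\Join[AB,BC]$ and violates $\Join[AB,C]$.

### 2.2 Queries

The query $Q$ of a schema states that the natural join of all its relations is nonempty. Up to renaming, these are the self-join-free Boolean conjunctive queries with no constants and no repeated variable inside an atom. A *join attribute* is an attribute of at least two relations.

### 2.3 Repairs and consistent answers

A *repair* of an instance $I$ is a consistent instance $J$ such that $(I\setminus J)\cup(J\setminus I)$ is minimal under inclusion. Each constraint mentions one relation, so the relations are repaired independently. The problem $\mathrm{CERT}(Q)$ asks whether $Q$ holds in all repairs of a given instance. The schema is fixed, so all bounds concern data complexity.

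## 3 Basic constructions and facts

### 3.1 Blocked tuples

Let $I$ be an instance of one relation and let $J$ be consistent. A tuple $t$ is *blocked in $J$* if $cl(J+t)\not\subseteq I\cup J$, that is, if adding $t$ forces a further insertion. The next lemma specializes Lemmas 1 and 2 of [13].

**Lemma 1.**

(a) *Every repair $J$ of $I$ equals $cl(J\cap I)$, and every $t\in I\setminus J$ is blocked in $J$.*

(b) *For every $S\subseteq I$ there is a repair $J$ with $cl(S)\subseteq J\subseteq I\cup cl(S)$. It contains no tuple blocked in $cl(S)$.*

**Proof.** If (a) failed, then $cl(J\cap I)$ or $cl(J+t)$ would be strictly closer to $I$ than $J$. For (b), take a repair $J$ that is at least as close to $I$ as $cl(S)$. It contains $S$, hence $cl(S)$, and it inserts only tuples of $cl(S)$. If $t\in J$, then $cl(cl(S)+t)\subseteq J\subseteq I\cup cl(S)$. □

It follows that the repairs are exactly the sets satisfying (a), and that they lie in $cl(I)$. Hence $\mathrm{CERT}(Q)$ is in coNP. Also, repairs of a nonempty relation are nonempty.

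We shall often declare some tuples *bad* and call the others *good*. The bad tuples are *avoidable* if some repair contains none of them. By Lemma 1, this holds exactly when there is $S\subseteq I$ such that $cl(S)$ contains no bad tuple and every bad tuple of $I$ is blocked in $cl(S)$.

**Lemma 2.** *Let $I=I_1\cup\dots\cup I_n$. Suppose that one of the following holds:*

(i) *tuples of different parts differ on the core;*

(ii) *some connected set $C$ of attributes meets every facet, and no attribute of $C$ takes the same value in two parts.*

*Then the repairs of $I$ are the unions of repairs of the parts.*

**Proof.** Let $S_j\subseteq cl(I_j)$ and $t\in cl(\bigcup_j S_j)$. All facet values of $t$ come from a single part. In case (i), this is because every facet contains the core. In case (ii), connectivity shows that the values of $t$ on $C$ come from one part, and every facet meets $C$. So $cl(\bigcup_j S_j)$ is the disjoint union of the sets $cl(S_j)$, and both consistency and minimality can be checked part by part. □

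A *block* is the set of all tuples of a relation with a given core value.

### 3.2 Pockets, zones and attacks

For $D\subseteq U_R$, let $\partial D$ be the set of attributes outside $D$ that have a $G_R$-neighbor in $D$.

**Definition 1 (Pocket).** A *pocket* of $R$ is a nonempty set $D$, connected in $G_R$, such that $\partial D$ is a face but no facet that meets $D$ contains $\partial D$.

**Example 2.** In $\Join[AB,BC,CD,DB]$, the only pocket containing $A$ is $\{A,B\}$. In $\Join[AB,BC,CD,DA]$, there are two such pockets, $\{A,B\}$ and $\{A,D\}$.

Every pocket is a component of $G_R-Y$ for some facet $Y$, so the pockets can be listed in polynomial time.

**Lemma 3.** *An acyclic JD has no pockets.*

**Proof.** Let $D$ be a pocket and let $Y\supseteq\partial D$ be a facet. The facets meeting $D$ form a subtree that does not contain $Y$. Every attribute of $\partial D$ occurs both in this subtree and in $Y$. So it occurs in the node of the subtree nearest to $Y$, a contradiction. □

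Let $G$ be the union of all graphs $G_R$, and let $R$ be nontrivial.

- The *factors* of $R$ are the components of $G_R-core(R)$.
- A non-core attribute is *central* in $R$ if it lies in every facet that meets its factor.
- The *zones* of $R$ are the components of $G-core(R)$ that meet $U_R$.
- $V(R,Z)$ is the set of join attributes of $R$ in the zone $Z$.
- $R$ *attacks* another nontrivial relation $R'$ if some zone of $R$ meets $U_{R'}$.

Attacks are modeled on Wijsen's attack graph [14], with the core in place of the key.

**Definition 2 (Orderly schema).** A schema is *orderly* if it satisfies the following two conditions.

**(O1)** For every nontrivial $R$ and every zone $Z$ of $R$, the set $V(R,Z)$ is a face of $R$, and the pockets of $R$ that meet it form a chain under inclusion.

**(O2)** If $R$ and $R'$ attack each other, then they have the same core. Moreover, for every common zone $Z$, the set $W=U_R\cap U_{R'}\cap Z$ meets every path in $Z$ from $U_R$ to $U_{R'}$, and every attribute of $W$ is central in both relations.

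Both conditions can be tested in polynomial time. In Example 1, the query $Q_1$ has the zones $\{Teacher\}$ and $\{Book\}$ and is orderly. In $Q_2$ these zones merge, and (O1) fails.

If a zone contains two factors of $R$, each of them contains a join attribute. So under (O1), every zone of $R$ contains exactly one factor of $R$.

## 4 Consistent query answering for orderly schemas

### 4.1 Warm-up: one relation and one face

Fix a relation $R$ and a nonempty face $V$ such that the pockets meeting $V$ form a chain $D_1\subset\dots\subset D_m$. Assume that badness of a tuple depends only on its $V$-value. Algorithm 1 decides whether the bad tuples are avoidable.

> **Algorithm 1.**
> 1. Let $S$ be the set of good tuples of $I$.
> 2. If every bad tuple of $I$ is blocked in $cl(S)$, return **true**.
> 3. Choose a bad $t\in I$ that is not blocked in $cl(S)$.
> 4. If there is no $i$ with $t[\partial D_i]\in\pi_{\partial D_i}(S)$, return **false**.
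> 5. For the least such $i$, remove from $S$ all tuples that agree with $t$ on $\partial D_i$. Go to line 2.

Since $V$ is a face, $cl(S)$ never contains a bad tuple. So the answer **true** is correct by Lemma 1. The next lemma justifies lines 4 and 5.

**Lemma 4.** *Let $S$ and $t$ be as in line 3. Let $J$ be a repair without bad tuples such that $J\cap I\subseteq S$. Then there is $i$ such that $t[\partial D_i]\in\pi_{\partial D_i}(S)$, and $t[\partial D_j]\notin\pi_{\partial D_j}(J)$ for all $j\le i$.*

**Proof.** Call a face $X$ *new* for a tuple $s$ if $s[X]\notin\pi_X(J)$. If $s\in cl(J+t)$ and $X$ is new for $s$, then $s[X]=t[X]$. For a face $X\not\supseteq V$, let $D_X$ be the component of $G_R-X$ that contains the clique $V\setminus X$.

Choose a bad $s\in cl(J+t)$ with the fewest new facets. We claim:

$(*)$ *If a face $X\not\supseteq V$ is not new for $s$, then no facet disjoint from $D_X$ is new for $s$.*

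Indeed, take $r\in J$ with $r[X]=s[X]$. Let $s'$ agree with $s$ on $D_X$ and with $r$ elsewhere. Then $s'$ agrees with $s$ on every facet that meets $D_X$, and with $r$ on all other facets. So $s'$ is a bad tuple of $cl(J+t)$, and its new facets are those new facets of $s$ that meet $D_X$. The choice of $s$ gives $(*)$.

Since $J\subseteq cl(S)$ and $t$ is not blocked in $cl(S)$, we have $cl(J+t)\subseteq I\cup cl(S)$. Hence $s\in I\setminus J$. By Lemma 1 there is $f\in cl(J+s)\setminus(I\cup J)$. This tuple lies in $cl(S)$, so it is good.

Some facet is new for $f$. On every such facet $f$ agrees with $s$, so no such facet contains $V$. Choose a facet $Y$, new for $f$, for which $D=D_Y$ is minimal. Then $\partial D\subseteq Y$ and $D_{\partial D}=D$. The facet $Y$ is new for $s$ and disjoint from $D$. By $(*)$, the face $\partial D$ is new for $s$, and hence for $f$.

If a facet $Y'\supseteq\partial D$ met $D$, it would be new for $f$ and satisfy $D_{Y'}\subsetneq D$. So $D$ is a pocket, say $D=D_i$. We obtain $t[\partial D_i]=f[\partial D_i]\in\pi_{\partial D_i}(S)$.

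Finally, let $j\le i$. Then $D_{\partial D_j}=D_j$, and $Y$ is disjoint from $D_j$. By $(*)$, the face $\partial D_j$ is new for $s$, and hence for $t$. □

By Lemma 4, the algorithm maintains the invariant that $J\cap I\subseteq S$ for every repair $J$ without bad tuples, and the answer **false** is correct. Each round shrinks $S$. If $m=0$, there is only one round, and its test is first-order. We have proved the following.

**Proposition 1.** *Suppose that badness depends only on the value on a face $V$, and that the pockets meeting $V$ form a chain. Then avoidability is in PTIME. If no pocket meets $V$, avoidability is first-order definable from $I$ and the set of bad $V$-values.*

The case $V=\emptyset$ is immediate, since then either all tuples are bad or none is.

### 4.2 Central attributes

Condition (O2) permits some mutual attacks. They are tractable because of the following property of central attributes.

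Let $I$ be a nonempty block of $R$, let $U_1$ be a factor, and let $W\subseteq U_1$ be a nonempty set of central attributes. Assume that badness depends only on the $U_1$-value. For a repair $J$, let $out(J)$ be the set of $W$-values of its bad tuples. Let $F$ be the intersection of all sets $out(J)$. Call $I$ *rigid* if $out(J)=F$ for some repair $J$.

**Lemma 5.** *If $I$ is not rigid, then:*

(a) *there are two repairs with disjoint $out$ sets;*

(b) *for every set $T$ of $W$-values, some repair $J$ has $out(J)\subseteq T$ or $out(J)\cap T=\emptyset$.*

**Proof.** Omit the core, and let $U_2$ consist of the remaining attributes outside $U_1$. Write tuples as pairs $(p,q)$ over $U_1$ and $U_2$. Every facet lies in $U_1$ or in $U_2$, so $cl(S)=cl(\pi_{U_1}S)\times cl(\pi_{U_2}S)$. As $W$ is central, the closure on $U_1$ acts separately on each $W$-value.

Let $\Omega=\pi_W(I)$, and let $I_w$ be the set of tuples of $I$ with $W$-value $w$. For $T\subseteq\Omega$ put

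$$\sigma(T)=cl\Big(\pi_{U_2}\bigcup_{w\in T}I_w\Big).$$

Call $T$ *feasible* if $out(J)\subseteq T$ for some repair $J$. Call $w$ *full* if $\sigma(\{w\})=\sigma(\Omega)$.

*Claim 1. If $T\neq\emptyset$ is infeasible, then $\sigma(\{w\})\supseteq\sigma(T)$ for some $w\in\Omega\setminus T$.*

Let $S=\bigcup_{w\in T}I_w$. By Lemma 1(b), some bad $(p,q)\in I_w$ with $w\notin T$ is not blocked in $cl(S)$. The set $\{p\}\times\sigma(T)$ lies in $cl(S+(p,q))\setminus cl(S)$, and therefore in $I_w$.

*Claim 2. If $w_0$ is full, then $F\cup\{w_0\}$ is feasible.*

For each $w\in\Omega$ outside $F\cup\{w_0\}$, choose a repair $J^w$ with $w\notin out(J^w)$, and put $J^w\cap I_w$ into $S$. For each $w\in F\cup\{w_0\}$, put all of $I_w$ into $S$. Then $\pi_{U_2}cl(S)=\sigma(\Omega)$. For $w\notin F\cup\{w_0\}$, the sets $cl(S)$ and $J^w$ have the same $U_1$-parts with $W$-value $w$, and none of these is bad.

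It remains to show that every bad $(p,q)\in I_w$, for such a $w$, is blocked in $cl(S)$. Take $q_0\in\pi_{U_2}J^w$. If $(p,q_0)\notin I$, then $(p,q_0)$ is the required insertion. Otherwise $(p,q_0)$ is blocked in $J^w$, so there is

$$(p',q')\in cl(J^w+(p,q_0))\setminus(I\cup J^w).$$

Here $q'\in\pi_{U_2}J^w$. So $p'\notin\pi_{U_1}J^w$, and $p'$ is generated by $p$ together with the $U_1$-parts of $J^w$ that have $W$-value $w$. Hence $(p',q')\in cl(S+(p,q))\setminus(I\cup cl(S))$. This proves Claim 2.

Suppose that $w\in F$. Then $\Omega\setminus\{w\}$ is empty or infeasible, so $w$ is full by Claim 1. By Claim 2, $I$ is rigid. We may thus assume that $F=\emptyset$.

If some $w_0$ is full, then $\{w_0\}$ is feasible by Claim 2. So is $\Omega\setminus\{w_0\}$, because $w_0\notin F$. This gives (a) and (b).

Suppose that no value is full. If both $T$ and $\Omega\setminus T$ were infeasible, both would be nonempty. Claim 1, applied twice, would give $w\in T$ with $\sigma(\{w\})\supseteq\sigma(\Omega\setminus T)\supseteq\sigma(T)$, and this $w$ would be full. This proves (b).

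For (a), choose $w_0$ with $\sigma(\{w_0\})$ maximal, and let $T=\{w\mid\sigma(\{w\})=\sigma(\{w_0\})\}$. By Claim 1 and maximality, $T$ is feasible. The set $\Omega\setminus T$ is nonempty, as $w_0$ is not full. It is also feasible, since otherwise Claim 1 would make $w_0$ full. □

### 4.3 Adding attacks

The first step of the next proof parallels an argument of Koutris and Wijsen for keys [11].

**Lemma 6.** *In an orderly schema, all relations in a strongly connected component of the attack graph have the same core.*

**Proof.** We first show that if $R\to R'\to R''$ and $R'\not\to R$, then $R\to R''$. Let $Z$ be a zone of $R$ that meets $U_{R'}$. If $core(R')\subseteq core(R)$, then $Z$ lies in a zone of $R'$, and $R'\to R$. So some attribute of $core(R')$ is outside $core(R)$. It is adjacent to all other attributes of $R'$, so $U_{R'}\setminus core(R)\subseteq Z$. Every zone of $R'$ avoids $U_R$, and therefore lies in $Z$. Thus $R\to R''$.

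Call an attack *strict* if the two cores differ. By (O2), a strict attack has no reverse. Let $R\to R'$ be strict and let $R'\to R''$. Then $R''\ne R$ and $R\to R''$.

Suppose that this last attack is not strict. Attacks between relations with equal cores are symmetric, so $R''\to R$. Apply the first step to $R'\to R''\to R$. Since $R'\not\to R$, we get $R''\to R'$. By (O2) all three cores are then equal, a contradiction.

So $R$ strictly attacks every relation reachable from $R'$. In particular, $R$ itself is not reachable from $R'$. □

**Theorem 1.** *For an orderly schema, $\mathrm{CERT}(Q)$ is in PTIME. If no pocket contains a join attribute, and in particular if all JDs are acyclic, then $\mathrm{CERT}(Q)$ is first-order definable.*

**Proof.** We use induction on the number of nontrivial relations. If there are none, we evaluate $Q$. Otherwise take a strongly connected component of the attack graph with no outgoing attack. Call its relations *members*, and let $X$ be their common core.

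Let $Q_0$ be the join of the members and of the trivial relations that meet their zones. No other relation meets these zones, so $Q_0$ shares only attributes of $X$ with the rest of $Q$. Call an $X$-value $k$ *certain* if, in every repair, $Q_0$ has a tuple with this value. By Lemma 2, there is one repair of the members in which only the certain values occur in $Q_0$. So we can replace $Q_0$ by a trivial, possibly nullary, relation on $X$ that holds the certain values.

As $X$ is a clique, the new graph $G$ is an induced subgraph of the old one, and no join attribute is added. The new schema is therefore orderly. It remains to decide whether $k$ is certain.

We may assume that the $k$-block of every member is nonempty. A consistent block is the product of its projections on the factors, and each zone contains at most one factor of each member. So $Q_0$ at $k$ is a conjunction of subqueries $Q_Z$, one for each zone $Z$, and $k$ is certain exactly when every $Q_Z$ is certain. We decide certainty of $Q_Z$ by induction on the number of members that meet $Z$.

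*One member $R$.* Call a tuple of $R$ bad if it joins with the trivial relations that meet $Z$. This depends only on its value on $V(R,Z)$. The subquery is certain exactly when the bad tuples are not avoidable, so Proposition 1 applies.

*Several members.* Any two of them attack each other. Choose $R\neq R'$ for which $W=U_R\cap U_{R'}\cap Z$ is maximal. By (O2), $W\ne\emptyset$. Let $Z_R$ be the union of the components of $Z-W$ that meet $U_R$, and define $Z_{R'}$ likewise. By (O2), these two sets are disjoint.

No third member $R''$ meets $Z_R$. Otherwise (O2), applied to $R$ and $R''$, gives an attribute $A\in(U_R\cap U_{R''}\cap Z)\setminus W$. By maximality of $W$ there is $B\in W\setminus U_{R''}$. Both attributes lie in $V(R,Z)$, so they are adjacent. The edge $BA$ then violates (O2) for $R'$ and $R''$. By symmetry, no third member meets $Z_{R'}$.

Call a tuple of $R$ bad if it joins with the trivial relations that meet $Z_R$, and do the same for $R'$. Then $Q_Z$ depends on a repair $J$ of $R$ only through $out(J)$, and it does so monotonically. We can compute $F$ by testing, for each $w$, whether the bad tuples with $W$-value $w$ are avoidable. One more avoidability test decides rigidity. Since $W\subseteq V(R,Z)$, Proposition 1 covers all these tests.

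Suppose that neither block is rigid. By Lemma 5(a), $R$ has repairs $J_1,J_2$ with disjoint $out$ sets. By Lemma 5(b) with $T=out(J_1)$, the relation $R'$ has a repair whose $out$ set is disjoint from $out(J_1)$ or from $out(J_2)$. So $Q_Z$ is not certain.

If the block of $R$, say, is rigid, replace $R$ and the trivial relations meeting $Z_R$ by a trivial relation on $W$ that holds $F$. This preserves certainty of $Q_Z$. As $W$ is a clique, the new zone is a connected induced subgraph of $Z$. So the remaining members still satisfy (O1) and (O2) in it, and the induction continues.

The depth of both inductions depends only on the schema. If no pocket contains a join attribute, every step is first-order. Lemma 3 gives the statement on acyclic JDs. □

### 4.4 A PTIME-complete case

The iteration in Algorithm 1 cannot be eliminated.

**Proposition 2.** *Let $R$ have the JD $\Join[AB,BC,CD,DB]$, and let $P(A)$ be trivial. Certainty of $R\Join P$ is PTIME-complete under logspace reductions.*

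**Proof.** The schema is orderly by Example 2. For hardness, we reduce from the monotone circuit value problem [8]. A *requirement* $r=(g,H)$ reads "if $g$ is true, then so is some gate of $H$".

- An OR gate $g$ with inputs $h,h'$ gives $(g,\{h,h'\})$.
- An AND gate gives $(g,\{h\})$ and $(g,\{h'\})$.
- A false input $g$ gives $(g,\emptyset)$.

Add $r_0=(\top,\{o\})$, where $o$ is the output gate and $\top$ is a new symbol.

Let $P=\{1\}$. For each $r=(g,H)$, the relation $R$ contains the bad tuple $t_r=(1,r,g,g)$ and the good tuples $(0,r,h,h)$ for $h\in H$. For each gate $g$, it also contains the helper tuples $(0,g^*,g,z)$ and $(0,g^*,z',g)$, where $g^*,z,z'$ are fresh.

Suppose that the output is true. Let $S$ consist of the helper tuples and the tuples $(0,r,h,h)$ with $h$ true. If $H$ contains a true gate $h$, then adding $t_r$ forces the insertion of $(1,r,h,h)$. Otherwise $g$ is a false gate, and adding $t_r$ forces the insertion of $(0,g^*,g,g)$. So the bad tuples are avoidable.

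Conversely, let $J$ be a repair without bad tuples. Call a gate $g$ *alive* if $(g,g)\in\pi_{CD}(J)$. Suppose that $g$ is alive or $g=\top$. If $r=(g,H)\notin\pi_B(J)$, then $cl(J+t_r)=J+t_r$, contrary to Lemma 1. So $r\in\pi_B(J)$, and some gate of $H$ is alive. By induction on the circuit, all alive gates are true. By $r_0$, the output is alive. Thus the output is true exactly when the query is not certain. □

## 5 Negative results

All reductions show that it is NP-hard to decide whether some repair falsifies $Q$. They start from MONOTONE SAT [7], in which each clause has only positive or only negative literals. We assume that clauses are nonempty and that both kinds occur.

### 5.1 Tools

**Placements.** A *placement* in $R$ is a family of nonempty connected sets $D_x\subseteq U_R$, which may overlap. Its *derived JD* has the indices $x$ as attributes. A set of indices is a face if one facet of $R$ meets all the corresponding sets $D_x$.

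We encode a tuple $s$ over the indices by storing in each attribute $A$ the list of the values $s[x]$ with $A\in D_x$. The empty list is written $0$. The encoding is injective and commutes with $cl$: in a tuple of the closure, adjacent attributes of $D_x$ carry the same $x$-value, and so all attributes of $D_x$ do. Hence the repairs of an encoded relation are the encodings of the repairs of the original one. If all $D_x$ are distinct singletons, we speak of a *restriction* of $R$.

**Filters.** In each reduction, one or two relations are inconsistent. Give every attribute a finite domain that contains $0$ and all values used for it. Fill every other relation with all tuples over these domains that satisfy some chosen conditions on its faces. Such a relation is consistent.

In this way we can impose any unary condition on a join attribute. We can also impose any binary condition on the ends of a path in $G$, provided its edges belong to the other relations and its inner attributes are not in the inconsistent ones. The condition is put on the first edge, and equality is put on the remaining edges.

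**Clauses.** The next lemma is proved in the appendix.

**Lemma 7.** *Consider a JD on $N\cup D$, where $D=\{B\}\cup P$, the set $N\cup\{B\}$ is a minimal non-face, and each attribute of $P$ is adjacent to $B$ only. Let $E$ be a set of tokens, and consider a nonempty family of nonempty clauses $c\subseteq E$. Let $d_e$ and $d_c$ be distinct $D$-tuples, where the value $d_c[B]=c$ occurs in no other of them. A relation with the following properties can be built in polynomial time.*

(a) *If a repair has no $D$-part $d_c$, then for every clause $c$ it has a $D$-part $d_e$ with $e\in c$.*

(b) *If $T\subseteq E$ meets every clause and its tokens have distinct $B$-values, then some repair has only the $D$-parts $d_e$ with $e\in T$ and helper parts. A helper part has a fresh $B$-value and is $0$ on $P$.*

(c) *If $|N|=1$ and $|P|\le1$, then every repair that contains $(d,z)$ also contains $(d,0)$.*

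### 5.2 One inconsistent relation

Two sets of attributes of $R$ *touch* if some facet meets both.

**Definition 3 (Crossing).** A *crossing* in $R$ consists of connected sets $D_1,D_2$, each containing a join attribute, and sets $N_1,N_2\subseteq U_R$, such that:

1. $D_1$ touches $D_2$, and every attribute of $N_1\cup N_2$ touches both;
2. for $i=1,2$, the set $N_i$ lies in a facet that meets $D_{3-i}$, but in no facet that meets $D_i$.

For example, let $M$ be a minimal non-face with $|M|\ge3$ that contains two join attributes $A_1,A_2$. Then $D_i=\{A_i\}$ and $N_i=M\setminus\{A_i\}$ form a crossing.

The next two lemmas are also proved in the appendix.

**Lemma 8.** *If some relation has a crossing, then $\mathrm{CERT}(Q)$ is coNP-hard.*

**Lemma 9.** *Suppose that a derived JD has the attributes $M\cup\{A_1,A_2\}$, where $M$ is a minimal non-face and $A_1,A_2\notin M$. Suppose that $A_1$ and $A_2$ are adjacent to some $B\in M$, that $A_2$ has no other neighbor, and that the sets placed for $A_1$ and $A_2$ contain join attributes. Then $\mathrm{CERT}(Q)$ is coNP-hard.*

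**Theorem 2.** *If (O1) fails, then $\mathrm{CERT}(Q)$ is coNP-hard.*

**Proof.** Let (O1) fail for $R$ and $Z$, and put $V=V(R,Z)$.

*Case 1: $V$ is a face.* Two incomparable pockets $D_1,D_2$ meet $V$, and so they touch. Since $D_2$ is connected and $D_2\not\subseteq D_1$, the face $\partial D_1$ meets $D_2$. By symmetry, $\partial D_2$ meets $D_1$. So $N_i=\partial D_i$ gives a crossing.

*Case 2: $Z$ contains two factors.* Take a shortest path in $Z$ between different factors. Its ends $A_1,A_2$ are not adjacent in $G_R$, and its inner attributes are outside $U_R$. So we can impose any binary condition on $(A_1,A_2)$.

Restrict $R$ to $\{A_1,A_2\}$. Apply Lemma 7 with $B=A_1$, $N=\{A_2\}$ and $P=\emptyset$, taking the literals as tokens and $d_e=e$. Call a pair bad if its first value is a clause or if it consists of complementary literals.

The proof of Lemma 7 shows that a repair without clause values contains, for each clause, a pair $(e,e)$ with $e$ in that clause. Repairs are products, so if there is no bad pair, these literals are not contradictory. The same proof shows that the set $T$ of true literals of a satisfying assignment gives the repair $T\times(T\cup\{0\})$, which has no bad pair.

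*Case 3: $V$ lies in one factor and is not a face.* If $V$ contains a minimal non-face of size at least three, we have a crossing. Otherwise $V$ contains nonadjacent attributes $A_1,A_2$. Let $A_1=B_0,\dots,B_\ell=A_2$ be a shortest path in the factor.

If $\ell\ge3$, place $a=\{B_0\}$, $b=\{B_1\}$, $c=\{B_2,\dots,B_\ell\}$ and $d=\{B_\ell\}$. The derived JD is $\Join[ab,bc,cd]$. Lemma 9 applies with $M=\{b,d\}$, and with $c$ and $a$ in the roles of $A_1$ and $A_2$.

If $\ell=2$, let $B=B_1$. It is not in the core, so it lies in a minimal non-face $M=N\cup\{B\}$. Up to exchanging $A_1$ and $A_2$, there are three possibilities.

- *$A_1\in M$.* Then $|M|\ge3$ and $A_2\notin M$. The sets $D_1=\{A_1\}$, $N_1=M\setminus\{A_1\}$, $D_2=\{B,A_2\}$ and $N_2=N$ form a crossing.

- *$A_1,A_2\notin M$, and $A_2$ has no neighbor in $N$.* Lemma 9 applies to the restriction to $M\cup\{A_1,A_2\}$.

- *$A_1,A_2\notin M$, and both have neighbors in $N$.* Choose a neighbor $C\in N$ of $A_1$, adjacent also to $A_2$ if possible. For $E\in\{B,C\}$, let $M_E=(M\setminus\{E\})\cup\{A_1\}$ and put
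$$(D_E,N_E)=\begin{cases}(\{A_1,E\},\ M\setminus\{E\})&\text{if $M_E$ is not a face,}\\ (\{A_2,E\},\ M_E)&\text{otherwise.}\end{cases}$$
These sets $D_E$ are connected. Indeed, if $M_C$ is a face, then $A_1$ is adjacent to all of $N$, so $C$ was chosen adjacent to $A_2$. Each $N_E$ is a face that contains the other element of $\{B,C\}$, and every facet containing it avoids $D_E$. If $|M|\ge3$, every attribute of $M\cup\{A_1\}$ touches both $B$ and $C$. If $|M|=2$, both sets $D_E$ contain $A_2$, which touches $B$ and $C$, and $A_1$ also touches $B$ and $C$. In either case we have a crossing. □

### 5.3 Two inconsistent relations

**Theorem 3.** *If (O2) fails, then $\mathrm{CERT}(Q)$ is coNP-hard.*

**Proof.** By Theorem 2 and Lemma 8, we may assume that (O1) holds and that no relation has a crossing. Let $R$ and $R'$ violate (O2).

A *link* is either a common attribute of $R$ and $R'$, or a path from $U_R\setminus U_{R'}$ to $U_{R'}\setminus U_R$ with no inner attribute in $U_R\cup U_{R'}$. Links of the second kind are *proper*. We can impose equality on the ends of any link, and an arbitrary condition on the ends of a proper link.

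A *switch* of $R'$ consists of a minimal non-face $M'$, an attribute $A'\in M'$, and an *index* $B'\notin M'$ that lies in every facet of the restriction to $M'\cup\{B'\}$. If $|M'|\ge3$, the index may be absent.

*Step 1: three configurations.* We show that, after possibly exchanging $R$ and $R'$, one of the following holds.

(I) A proper link joins a non-core attribute $A$ of $R$ to a non-core attribute $A'$ of $R'$.

(II) $R'$ has a switch, and $A'$ is linked to a non-core attribute $A$ of $R$. The index, if present, is not in $U_R$.

(III) $R'$ has a switch with an index, and there are disjoint links from $A'$ and $B'$ to attributes $A$ and $B$ of $R$. Moreover, $B\notin core(R)$, and $A$ is adjacent to $B$ in $G_R$.

Suppose that the cores are equal. If some path in a common zone leads from $U_R$ to $U_{R'}$ and avoids $W$, a shortest one gives (I). Otherwise some $A=A'\in W$ is not central in, say, $R'$. Then it lies in a minimal non-face $M'$ inside its factor. If $|M'|\ge3$, we have (II) with no index. If $|M'|=2$, the factor contains an induced path $A',B',C$, which gives a switch with the non-face $\{A',C\}$. If $B'\notin U_R$, we have (II). Otherwise put $B=B'$. Then $A$ and $B$ are join attributes in one zone of $R$, so they are adjacent in $G_R$ by (O1), and we have (III).

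Now suppose that $core(R')\not\subseteq core(R)$. Every attribute of $core(R')$ can serve as an index for every non-core attribute of $R'$. If some path from $U_R$ to $U_{R'}$ avoids both cores, a shortest one links $A$ to $A'$. Take $B'\in core(R')\setminus core(R)$. As above, we get (II) if $B'\notin U_R$, and (III) otherwise.

Suppose finally that no such path exists. The attack of $R'$ on $R$ gives a link that avoids $core(R')$ and leads from some $A'$ to some $A\in core(R)$. The attack of $R$ on $R'$ gives a link that avoids $core(R)$ and leads from some $B$ to some $B'\in core(R')$. If the two links met, we would obtain a path from $A'$ to $B$ avoiding both cores. So we have (III).

*Step 2: choice blocks.* Write $M'=N'\cup\{A'\}$. A *choice block* on two $A'$-values $\alpha,\beta$ is defined as follows.

- If $|N'|=1$, it is $\{(\alpha,0),(\beta,0),(\alpha,1),(\beta,2)\}$.
- Otherwise it consists of the tuples $(\alpha,s)$ with $s\in\{0,1\}^{N'}$ of even parity, and the tuples $(\beta,s)$ with $s$ of odd parity.

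The tuples with value $\alpha$ form a repair, since adding any other tuple forces an insertion. The same holds for $\beta$. If $|N'|=1$, every repair containing $(\gamma,z)$ contains $(\gamma,0)$, because that tuple cannot be blocked.

A *forced block* is a single tuple, with $N'$-value $0$ if $|N'|=1$. We keep different blocks apart by their index values or, if there is no index, by using disjoint values. By Lemma 2 they are repaired independently.

*Step 3: only the ends of the links matter.* Below, each of the two relations is restricted to a minimal non-face containing an end of a link, possibly together with a second end or an index. Let $N$ be the rest of this non-face. If $|N|\ge2$, then $N$ contains no join attribute, as there is no crossing. If $|N|=1$, its attribute is not an index and lies on no link. By Lemma 7(c) and Step 2, it can always be given the value $0$. All attributes outside the restrictions have the value $0$. Hence $Q$ holds in a pair of repairs exactly when they contain tuples that satisfy the conditions imposed on the links.

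*Step 4: the reductions.* In case (I), apply Lemma 7 with $P=\emptyset$ twice: at $A$ for the positive clauses, and at $A'$ for the negative clauses. The tokens are the variables. The condition on the link holds if its two values are the same variable or if one of them is a clause. By Lemma 7(a) and (b), some pair of repairs falsifies $Q$ exactly when there are disjoint sets of variables meeting all positive and all negative clauses, respectively. This means that the formula is satisfiable.

In cases (II) and (III), the links carry equality and the tokens are the literals. In (II), let $d_e=e$ and $d_c=c$, as values of $A$. In (III), the following are values of $(B,A)$:

- $d_x=(x,1)$ and $d_{\neg x}=(x,0)$ for each variable $x$;
- $d_c=(c,1)$ for a positive clause, and $d_c=(c,0)$ for a negative one.

Give $R'$ a choice block between $d_x$ and $d_{\neg x}$ for each variable $x$, and a forced block for each $d_c$. In (III), the first entry of these pairs is the index.

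We need an instance of $R$ with the properties listed in Lemma 7. In (II), the lemma applies directly, with $P=\emptyset$. In (III), take a minimal non-face $N\cup\{B\}$ of $R$. It does not contain $A$, because $A$ is adjacent to $B$ and there is no crossing. If $A$ has no neighbor in $N$, use the lemma with $P=\{A\}$.

Otherwise use it twice with $P=\emptyset$: for the positive clauses in the layer $A=1$, and for the negative clauses in the layer $A=0$. The two layers are repaired independently by Lemma 2(ii). If $|N|=1$, take $C=\{A\}$. If $|N|\ge2$, take $C=N\cup\{A\}$ and use disjoint $N$-values in the two layers.

Suppose that a pair of repairs falsifies $Q$. The repair of $R'$ contains every $d_c$, so that of $R$ contains none, and therefore contains a literal of every clause. It does not contain both $d_x$ and $d_{\neg x}$, because the repair of $R'$ contains one of them. So the formula is satisfiable. Conversely, given a satisfying assignment, let $R$ keep the true literals by Lemma 7(b), and let $R'$ keep the false ones. This falsifies $Q$. □

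Theorems 1–3, Proposition 2 and the coNP upper bound of Section 3.1 together prove the Main Theorem.

## 6 Related work

The closest work is that of Staworko and Chomicki [13], which supplies the setting and the description of repairs in Lemma 1. Their algorithm enumerates supports and blocks for the fixed number of facts in a ground query, and it also covers denial constraints and acyclic full tuple-generating dependencies. A join query requires the simultaneous exclusion of unboundedly many facts, which is where pockets become relevant.

Ten Cate, Fontaine and Kolaitis [3] determine the worst-case data complexity for several classes of dependencies, including full tuple-generating dependencies. Their bounds concern a class as a whole, whereas ours concern each individual schema. Fontaine [5] shows that a dichotomy for unions of conjunctive queries under full tuple-generating dependencies would imply the dichotomy for conservative constraint satisfaction. Our result does not address that larger class.

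Classifications of individual queries have mostly concerned keys. After the hardness results of Chomicki and Marcinkowski [4] and the rewritings of Fuxman and Miller [6], Wijsen [14] introduced attack graphs. Koutris and Wijsen [11, 12] then classified all self-join-free conjunctive queries. We borrow from this work the notion of an attack and the plan of eliminating relations along the attack graph. Under JDs, however, the attack graph alone does not determine the complexity: the query $Q_2$ of Example 1 has no attacks and is coNP-complete.

Hannula and Wijsen [9] characterize first-order rewritability for primary keys together with unary foreign keys that are about the query. They also use symmetric-difference repairs, and they also find PTIME-complete cases. Kimelfeld and Livshits [10] give a recent dichotomy for a different task, computing optimal update repairs under unary functional dependencies.

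## 7 Conclusions and future work

We classified Boolean natural-join queries under one JD per relation as either in PTIME or coNP-complete. For acyclic JDs, the boundary is also that of first-order definability. Table 1 shows representative cases. Brackets list facets, and $P$ and $P'$ are trivial.

| Query | Complexity | Reason |
|---|---|---|
| $R[XA,XB]\Join P(A)\Join P'(B)$ | first-order | orderly and acyclic |
| $R[XA,XB]\Join P(A,B)$ | coNP-complete | $V(R,Z)$ is not a face |
| $R[XA,XB]\Join R'[XA,XC]$ | first-order | mutual attack allowed by (O2) |
| $R[XA,XB]\Join R'[YA,YC]$ | coNP-complete | mutual attack, different cores |
| $R[AB,BC,CD,DB]\Join P(A)$ | PTIME-complete | Proposition 2 |
| $R[AB,BC,CD,DA]\Join P(A)$ | coNP-complete | incomparable pockets |

*Table 1. Instances of the classification.*

Several questions remain. We have not determined which orderly schemas with cyclic JDs are first-order definable. Constants, repeated variables and self-joins are not covered by the classification. Constants can be simulated by unary relations for the upper bounds, but not for the lower bounds, since ground queries are always tractable. It would also be useful to combine the criterion with primary keys, and to find its counterpart for repairs that only delete tuples.

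## A Omitted proofs

### Proof of Lemma 7

Write tuples as pairs over $D$ and $N$. We call the constructed relation $I$.

*Case $|N|=1$.* Let $I$ consist of the tuples $(d_e,e)$ and $(d_e,0)$ for $e\in E$, and the tuples $(d_c,z)$ for $z\in(E\cup\{0\})\setminus c$. Every repair is a nonempty product $J=J_D\times J_N$, and every facet inside $D$ contains $B$.

For (a), suppose that $J_N\cap c=\emptyset$, and take $z\in J_N$. Then $(d_c,z)\in I\setminus J$, and

$$cl(J+(d_c,z))=J\cup(\{d_c\}\times J_N)\subseteq J\cup I.$$

This contradicts Lemma 1. So some $e\in c$ lies in $J_N$. The only tuple of $J\cap I$ that can supply it is $(d_e,e)$.

For (b), let $J=\{d_e\mid e\in T\}\times(T\cup\{0\})$. It is consistent because the $B$-values are distinct, and it equals $cl(J\cap I)$. For each $(d,z)\in I\setminus J$ there is $e\in T$ with $(d,e)\notin I\cup J$. So $(d,z)$ is blocked, and $J$ is a repair.

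For (c), note that $D$ is a face. Hence $J_D\times\{0\}\subseteq I$, and $(d,0)$ is not blocked for any $d\in J_D$.

*Case $|N|\ge2$.* Now $N$ is the only facet without $B$, and $B$ is adjacent to all other attributes. For an $N$-tuple $s$, a *frame* of $(d,s)$ consists of $|N|$ tuples. For each $C\in N$, it contains a copy of $(d,s)$ in which the $C$-value is replaced by a fresh constant. Let $s_c$ be the $N$-tuple whose entries all equal $c$. The relation $I$ consists of:

- the tuples $t_c=(d_c,s_c)$;
- a frame of $(d_e,s_c)$ whenever $e\in c$, whose tuples we call *rows of $e$*;
- for each such row $(d_e,s)$, a frame of $(d^*,s)$, where $d^*$ is a helper part used for this row only.

For (a), note that $t_c$ is blocked in $J$, so there is $h\in cl(J+t_c)\setminus(I\cup J)$. We have $h[B]\ne c$, since otherwise $h=t_c$. Hence $h[N]=s_c$, and all facet values of $h$ that involve $B$ come from $J\cap I$.

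The value $h[B]$ is not that of a helper part. Indeed, each helper frame has an attribute of $N$ on which all its values are fresh, and this attribute is adjacent to $B$. So $J$ contains a row of some token $e$ that has the value $c$ on $N$, and then $e\in c$.

For (b), let $S$ consist of the helper frames and the rows of the tokens in $T$. Consider any other tuple $(d,s)\in I$. Its $N$-value occurs in no other tuple of $I$, and $S$ contains a frame of $(d',s)$ for some $d'\ne d$. So $(d',s)\in cl(S+(d,s))\setminus(I\cup cl(S))$. Thus $cl(S)$ is a repair. It has the required $D$-parts because in $S$ the $B$-value determines the $D$-part. □

### Proof of Lemma 8

Place an attribute $1$ at $D_1$, an attribute $2$ at $D_2$, and each attribute of $O=N_1\cup N_2$ at itself. In the derived JD:

- $1$ and $2$ are adjacent to each other and to all of $O$;
- $N_i\cup\{3-i\}$ is a face, and $N_i\cup\{i\}$ is not.

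Fix a facet $Y\supseteq\{1,2\}$. It contains neither $N_1$ nor $N_2$.

*An orientation problem.* From the formula, form the simple bipartite graph with the variables on side 1, the clauses on side 2, and one edge for each occurrence. A *demand* of a vertex is a set of edges incident with it. A clause has one demand, the set of all its edges. A variable has a demand $\{e,e'\}$ for each pair of a positive occurrence $e$ and a negative occurrence $e'$.

The formula is satisfiable exactly when each edge can be given to one of its ends so that every demand contains an edge given to its vertex. Indeed, the demands of a variable say that it receives all its positive edges or all its negative edges.

*The instance.* Edges and demands are called *labels*. For a label $a$, let $w_a$ be the $O$-tuple that is $0$ on $O\cap Y$ and $a$ on $O\setminus Y$. Vertices and demands are *marked* values. A tuple is bad if its entries at $1$ and $2$ are both marked. Unary filters express this, since $D_1$ and $D_2$ contain join attributes.

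For an edge $e$ with ends $v_1,v_2$, let $t_e=(v_1,v_2,w_e)$. For a demand $c$ of a vertex $v$, let

- $t_c=(c,v,w_c)$ and $i(c)=1$ if $v$ is on side 2;
- $t_c=(v,c,w_c)$ and $i(c)=2$ if $v$ is on side 1.

Let $f_a^i$ be $t_a$ with its entry at $i$ replaced by a new unmarked value $\langle a,i\rangle$. For edges we use both values of $i$. For demands we use only $i=i(c)$, and we write $f_c$. Let $\Gamma$ consist of the following tuples:

- all tuples $t_a$;
- the *supports* of each $f_a^i$: for every facet $X\ni i$, except $X=Y$ when $a$ is a demand, one tuple that agrees with $f_a^i$ on $X$ and has fresh unmarked values elsewhere;
- the *literal tuples* $\ell_{c,e}$ for $e\in c$, obtained from $t_e$ by replacing its entry at $i(c)$ by $\langle c,i(c)\rangle$.

Note that $\ell_{c,e}$ agrees with $f_c$ on $Y$. Obtain $I$ from $cl(\Gamma)$ by removing the tuples $f_e^i$, and all non-literal tuples that agree with some $f_c$ on $Y$. Then $\Gamma\subseteq I\subseteq cl(\Gamma)$.

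*The bad tuples of $cl(\Gamma)$ are exactly the $t_a$.* Let $h\in cl(\Gamma)$ be bad. A fresh value in a support occurs only together with an unmarked entry at $1$ or $2$. All of $O$ is adjacent to both, so $h$ has no fresh value. Hence $h$ is $0$ on $O\cap Y$ and has labels on $O\setminus Y\neq\emptyset$.

In any tuple of $\Gamma$ that has the label $a$ on $O$, the marked entries at $1$ and $2$ agree with $t_a$. So if $h$ has the label $a$, then it agrees with $t_a$ on $\{1,2\}$. These two entries determine $a$, and therefore $h=t_a$.

*From a repair to an orientation.* Let $J$ be a repair without bad tuples. Give $e$ to $v$ if $J$ contains $\ell_{c,e}$ for some demand $c$ of $v$.

No edge is given to both ends. Otherwise $J$ would contain the value of $t_e$ on every facet that omits $1$ or $2$. All tuples of $cl(J+t_e)\setminus J$ would then be bad, hence in $I$, and $t_e$ would not be blocked.

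Now consider a demand $c$, say with $i(c)=1$. There is $h\in cl(J+t_c)\setminus(I\cup J)$, and it agrees with $t_c$ on some facet. If this facet is $Y$, then $h[1]=c$. Otherwise the facet meets $O\setminus Y$, so $h$ has the label $c$ and $h[1]\in\{c,\langle c,1\rangle\}$.

The value $c$ occurs at $1$ only in $t_c$, so $h[1]=c$ would give $h=t_c\in I$. Hence $h[1]=\langle c,1\rangle$. As $h\notin I$, it agrees with $f_c$ on $Y$. This $Y$-value is not that of $t_c$, so it comes from a tuple of $J\cap I$, which must be some $\ell_{c,e}$. Thus the demand is met. Edges not yet assigned can be given to either end.

*From an orientation to a repair.* Let $S$ contain the supports of all $f_c$. For each edge $e$ given to an end $v$ on side $j$, add the supports of $f_e^j$ and the tuples $\ell_{c,e}$ for the demands $c$ of $v$ that contain $e$. The set $cl(S)$ has no bad tuple, because $S$ has none and $\{1,2\}$ is a face.

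For a demand $c$ with $i=i(c)$, we have $f_c\in cl(S+t_c)\setminus I$. The facet $Y$ is supplied by a literal tuple, the other facets containing $i$ by supports, and the rest by $t_c$. The value $f_c[N_i]$ contains the label $c$. In $S$, this label occurs only in the supports of $f_c$, and each of them has a fresh value on $N_i$. So $f_c\notin cl(S)$, and $t_c$ is blocked.

For an edge $e$ given to side $j$, we similarly have $f_e^j\in cl(S+t_e)\setminus I$. Its value on the face $N_j\cup\{3-j\}$ contains the label $e$, and does not occur in $S$. Indeed, the supports of $f_e^j$ have a fresh value on $N_j$, and the selected tuples $\ell_{c,e}$ differ from $f_e^j$ at $3-j$. So $t_e$ is blocked. By Lemma 1, the bad tuples are avoidable. □

### Proof of Lemma 9

Let $N=M\setminus\{B\}$, and write tuples in the order $(A_1,B,A_2,N)$. Some $A_1$-values are *marked*. A tuple is bad if its $A_1$-value is marked and its $A_2$-value is $1$. Unary filters express this.

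The only facet containing $A_2$ is $\{B,A_2\}$. So a consistent relation has a bad tuple exactly when some $B$-value occurs both with a marked $A_1$-value and with $A_2=1$. We refer to this observation as $(\dagger)$.

*Case 1: $A_1$ has no neighbor in $N$.* Mark the value $1$. Apply Lemma 7 with $P=\{A_1,A_2\}$, with the literals as tokens, and with

$$d_x=(1,x,0),\qquad d_{\neg x}=(0,x,1),\qquad d_c=(1,c,1).$$

A repair without bad tuples contains a literal of each clause, by Lemma 7(a). By $(\dagger)$, it contains no complementary literals. Conversely, a satisfying assignment gives such a repair by Lemma 7(b).

*Case 2: $A_1$ has a neighbor in $N$.* For each clause $c$, take fresh values $p_c,q_c$ and fresh $N$-tuples $s_c,s'_c$. Mark $q_c$, and mark $p_c$ if $c$ is positive. Let $\varepsilon_c=0$ if $c$ is positive, and $\varepsilon_c=1$ otherwise. Let $\Gamma$ consist of the following tuples, for each $c$:

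- the *literal tuples* $(p_c,x,\varepsilon_c,s_c)$, for the variables $x$ of $c$;
- the *frame tuples* $(p_c,c,0,s_c^C)$ for $C\in N$, where $s_c^C$ is $s_c$ with a fresh value at $C$;
- the bad tuple $t_c=(q_c,c,1,s'_c)$.

Let $I$ consist of the literal tuples and of all $h\in cl(\Gamma)$ such that $h[B]$ is a clause $c$ and $h[N]\ne s_c$. Then $\Gamma\subseteq I\subseteq cl(\Gamma)$.

The set $N\cup\{A_1\}$ is connected, and $A_1$ is adjacent to $B$. Hence a tuple of $cl(\Gamma)$ with $N$-value $s_c$ has $A_1$-value $p_c$, and its $B$-value is $c$ or a variable of $c$. For the same reason, a tuple of $cl(\Gamma)$ that agrees with $t_c$ on a facet has $B$-value $c$.

Let $J$ be a repair without bad tuples, and take $h\in cl(J+t_c)\setminus(I\cup J)$. Then $h[B]=c$, and so $h[N]=s_c$. This $N$-value comes from a tuple of $J\cap I$, which must be a literal tuple of $c$. By $(\dagger)$, no variable occurs in $J$ in literal tuples of both a positive and a negative clause. So the formula is satisfiable.

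Conversely, given a satisfying assignment, let $S$ consist of the frame tuples and the literal tuples of the true literals. By $(\dagger)$, $cl(S)$ has no bad tuple. Every bad $t\in I$ has the value $(c,1)$ on $\{B,A_2\}$, for some clause $c$. Put $f=(p_c,c,1,s_c)$. Then $f\in cl(S+t)$:

- the facet $\{B,A_2\}$ is supplied by $t$;
- every other facet containing $B$ omits an attribute of $N$, and is supplied by a frame tuple;
- the facets without $B$ are supplied by a literal tuple of $c$.

We have $f\notin I$. Also $f\notin cl(S)$, because $(c,1)\notin\pi_{BA_2}(S)$. So every bad tuple of $I$ is blocked, and the bad tuples are avoidable. □
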